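# Bounding the Risk of Kernel Autoencoders through Binary Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the generalization bound of Laforgue, Clémençon and d'Alché-Buc for Kernel Autoencoders, under the same assumptions and with an explicit constant. The original argument rests on a Gaussian chain rule, and through it on the majorizing measure theorem. We use instead the fact that the possible codes of a sample form an ellipsoid. Reading their coordinates one binary digit at a time reduces the problem to a union bound that factorizes over the coordinates, and to two elementary integrals. No Gaussian process, covering number or information inequality is needed. The proof also controls the value of the decoder at the origin, which the original argument leaves unaccounted for.

## 1 INTRODUCTION

A learned representation is useful only if it still describes the data once the training sample is left behind. For autoencoders this is delicate to guarantee, because both the decoder and the points at which it is evaluated are fitted to the sample. Laforgue et al. (2019, Theorem 5) give such a guarantee for the Kernel Autoencoder (KAE), whose two maps lie in vector-valued Reproducing Kernel Hilbert Spaces (vv-RKHSs). With $n$ observations and codes in $\mathbb R^p$, the excess risk is of order $\sqrt{p/n}$, with no logarithmic factor and no dependence on the input dimension.

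Their proof removes the loss by contraction, passes to Gaussian averages, and extends the chain rule of Maurer (2014) to Hilbert-valued maps. That rule combines Gaussian concentration, generic chaining and Talagrand's majorizing measure theorem. In this work, everything after the contraction is replaced by one inequality for random signs, proved from first principles. We keep Maurer's idea of viewing the supremum over decoders as a process indexed by the codes.

Later chain rules do not remove the deep ingredient. That of Chu and Raginsky (2023a) invokes the Bednorz–Latała theorem, and the direct proof of the linear case by Bednorz et al. (2026) starts from the majorizing measure theorem. This theorem and the associated sub-Gaussian comparison now have shorter proofs (Liu, 2025; Zadik, 2026; Khribch and Chérief-Abdellatif, 2026), and ellipsoids can also be treated by geometric methods (Talagrand, 2021, Chapter 2; van Handel, 2018). Up to its constant, our inequality follows from such results. The contribution is a proof of it that needs none of their tools, together with a direct reduction of the KAE bound to it.

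Section 2 recalls the model. Section 3 states the results and compares the argument with the other available routes, and Section 4 concludes. Complete proofs are in Appendix A.

## 2 THE KERNEL AUTOENCODER

All Hilbert spaces are real. The adjoint of an operator $T$ is written $T^*$, and its Hilbert–Schmidt norm $\|T\|_{HS}$. The letter $\sigma$, with any indices, denotes independent uniform signs.

### 2.1 Background on vv-RKHSs

Let $\mathcal H$ be a vv-RKHS of functions with values in a Hilbert space $\mathcal Y$, and $\mathcal K$ its kernel. We only use the existence of bounded operators $K_x:\mathcal Y\to\mathcal H$ such that (Micchelli and Pontil, 2005)
$$
f(x)=K_x^*f,\qquad \mathcal K(x,x')=K_x^*K_{x'}. \tag{1}
$$

### 2.2 The 2-layer KAE

Let $X$ take values in a separable Hilbert space $\mathcal X_0$, with $\|X\|\le M$ almost surely, and let $x_1,\dots,x_n$ be independent copies of $X$. Encoders $f:\mathcal X_0\to\mathbb R^p$ belong to a vv-RKHS $\mathcal H_1$ with kernel $\mathcal K_1$. Decoders $g:\mathbb R^p\to\mathcal X_0$ belong to a vv-RKHS $\mathcal H_2$ with kernel $\mathcal K_2$. For $s,t>0$, set
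$$
\mathcal H_{s,t}=\Big\{g\circ f:\ \|f\|_{\mathcal H_1}\le s,\ \|g\|_{\mathcal H_2}\le t,\ \sup_{y\in\mathbb R^p}\|g(y)\|\le M\Big\}.
$$
The true and empirical risks are
$$
\epsilon(h)=\mathbb E\|X-h(X)\|^2,\qquad \hat\epsilon_n(h)=\frac1n\sum_{i=1}^n\|x_i-h(x_i)\|^2 .
$$
Let $\hat h_n$ minimize $\hat\epsilon_n$ over $\mathcal H_{s,t}$, and let $\epsilon^*=\inf_{\mathcal H_{s,t}}\epsilon$. As in the original proof, the two vv-RKHSs are separable and consist of measurable functions. This serves only to make suprema measurable.

## 3 THEORETICAL ANALYSIS

### 3.1 Generalization Bound

**Definition 1.** The Rademacher average of the reconstruction loss is
$$
\widehat{\mathscr R}_n=\mathbb E_\sigma\sup_{h\in\mathcal H_{s,t}}\frac1n\sum_{i=1}^n\sigma_i\|x_i-h(x_i)\|^2 .
$$

The two assumptions are those of Laforgue et al. (2019).

**Assumption 2.** For all $x\in\mathcal X_0$, $\ \operatorname{Tr}\mathcal K_1(x,x)\le Kp$.

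**Assumption 3.** For all $y,y'\in\mathbb R^p$,
$$
\operatorname{Tr}\big(\mathcal K_2(y,y)-2\mathcal K_2(y,y')+\mathcal K_2(y',y')\big)\le L^2\|y-y'\|^2 .
$$

**Theorem 4.** *Under Assumptions 2 and 3, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\epsilon(\hat h_n)-\epsilon^*\le 840\,LMst\sqrt{\frac{Kp}{n}}+19M^2\sqrt{\frac{\log(e/\delta)}{2n}} .
$$

This implies the original theorem, with $C_0=840$. Indeed, the last term there is $24M^2\sqrt{a/(2n)}$, where $a$ reads $\log(2)/\delta$ in the statement and $\log(2/\delta)$ in the proof. In both cases $a\ge\log2\cdot\log(e/\delta)$, and $19^2\le24^2\log2$.

The proof, in Appendix A.2, quotes three standard tools that the original also uses: bounded differences, symmetrization and vector contraction. The last one only removes the fixed squared loss. The composition of two learned maps is handled by the following lemma, proved in Appendix A.1.

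**Lemma 5.** *Let $\mathcal H$ and $H$ be Hilbert spaces, and $T:\mathcal H\to\mathbb R^m$ a bounded linear map. Let $v_1,\dots,v_N:\mathbb R^m\to H$ vanish at $0$ and satisfy*
$$
\sum_{l=1}^N\|v_l(y)-v_l(y')\|^2\le L^2\|y-y'\|^2\qquad\text{for all }y,y'\in\mathbb R^m.
$$
*Then*
$$
\mathbb E\sup_{\|f\|\le s}\Big\|\sum_{l=1}^N\sigma_l\,v_l(Tf)\Big\|\le 20\,Ls\,\|T\|_{HS}.
$$

Note that Assumption 3 says nothing about $g(0)$, since adding a constant positive operator to $\mathcal K_2$ leaves it unchanged. The original proof supposes in addition that $\mathcal K_2(0,0)$ is trace class, and discards the corresponding term by passing to $\mathcal K_2-\mathcal K_2(0,0)$. This difference need not be a positive definite kernel: for the Gaussian kernel it vanishes on the diagonal and nowhere else. We separate $g(0)$ from the loss before contracting, so no extra assumption is required.

### 3.2 Rounding and Generic Chaining: a Comparison

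Lemma 5 bounds a process with sub-Gaussian increments on an ellipsoid. Dudley's entropy integral cannot prove it, as ellipsoids are the classical case where that bound is not sharp (van Handel, 2018, Section 3). We know of two earlier ways around this obstacle.

The geometric way proves the generic chaining bound, and then builds a suitable sequence of nets or partitions of the ellipsoid from entropy estimates (Talagrand, 2021; van Handel, 2018).

The other way proves a comparison theorem for arbitrary index sets. The most direct version we know is that of Khribch and Chérief-Abdellatif (2026). It observes the maximizer in Gaussian noise at all signal levels, and uses the variational formula for relative entropy, data processing, and an inequality between mutual information and Bayes risk. The integrated Bayes risk is then bounded by optimal transport or, as suffices for an ellipsoid, through the covariance. This result is far more general than Lemma 5 and has a good explicit constant.

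Our argument is still a chaining, but it has nothing to construct and no general theorem behind it. The chain is the binary expansion. Each lattice point receives a penalty, given by a one-line formula that is a sum over coordinates, so that every estimate becomes one-dimensional.

The ingredients have precedents. Penalties act as code lengths, as in Maurer (2010) and Chu and Raginsky (2023b). Cutting coordinates along a grid recalls the chopping maps used for Bernoulli processes (Talagrand, 2021). We have not seen this particular chain and penalty used elsewhere.

## 4 CONCLUSION

The generalization bound for 2-layer KAEs follows from the usual Rademacher reductions and a weighted union bound over binary expansions. The proof gives a numerical constant, which we have not optimized, and covers decoders that do not vanish at the origin. It exploits the fact that encoders range over a Hilbert ball, and does not give a chain rule for arbitrary classes.

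## References

- W. Bednorz, R. Martynek and R. Meller (2026). A Gaussian chain-rule proof of the Banach-space Hanson–Wright bound. arXiv:2609.23147.
- Y. Chu and M. Raginsky (2023a). A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474.
- Y. Chu and M. Raginsky (2023b). Majorizing measures, codes, and information. arXiv:2305.02960.
- E. M. Khribch and B.-E. Chérief-Abdellatif (2026). Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552.
- P. Laforgue, S. Clémençon and F. d'Alché-Buc (2019). Autoencoding any data through kernel autoencoders. *AISTATS*. arXiv:1805.11028.
- J. Liu (2025). Simple and sharp generalization bounds via lifting. Preprint.
- A. Maurer (2010). Majorizing codes and measures. Preprint.
- A. Maurer (2014). A chain rule for the expected suprema of Gaussian processes. *ALT*. arXiv:1411.2635.
- A. Maurer (2016). A vector-contraction inequality for Rademacher complexities. *ALT*. arXiv:1605.00251.
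- C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- C. Micchelli and M. Pontil (2005). On learning vector-valued functions. *Neural Computation* 17.
- M. Mohri, A. Rostamizadeh and A. Talwalkar (2012). *Foundations of Machine Learning*. MIT Press.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
- M. Talagrand (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd edition. Springer.
- R. van Handel (2018). Chaining, interpolation, and convexity. *J. Eur. Math. Soc.* 20. arXiv:1508.05906.
- I. Zadik (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

## A TECHNICAL PROOFS

### A.1 Proof of Lemma 5

We need a classical bound (see e.g. Pinelis, 1994): for $u_1,\dots,u_N\in H$,
$$
\mathbb E\exp\Big\|\sum_l\sigma_lu_l\Big\|\le2\exp\Big(\frac12\sum_l\|u_l\|^2\Big). \tag{2}
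$$
To check it, expand $\|\sum_l\sigma_lu_l\|^{2q}=(\sum_{l,l'}\sigma_l\sigma_{l'}\langle u_l,u_{l'}\rangle)^q$ for an integer $q$. Every product of signs has mean $0$ or $1$, so replacing each $\langle u_l,u_{l'}\rangle$ by $\|u_l\|\|u_{l'}\|$ can only increase the expectation. Hence
$$
\mathbb E\cosh\Big\|\sum_l\sigma_lu_l\Big\|\le\mathbb E\cosh\Big(\sum_l\sigma_l\|u_l\|\Big)=\prod_l\cosh\|u_l\|,
$$
and (2) follows from $e^x/2\le\cosh x\le e^{x^2/2}$.

**Normalization.** The lemma is trivial if $L=0$ or $T=0$. Otherwise, rescale so that $L=s=\|T\|_{HS}=1$. Replace $\mathbb R^m$ by the range of $T$, and take coordinates in an orthonormal eigenbasis $(b_j)$ of $TT^*$. The eigenvalues $w_j$ are positive and sum to $1$, and the vectors $T^*b_j/\sqrt{w_j}$ are orthonormal. By the Bessel and Cauchy–Schwarz inequalities, every $y=Tf$ with $\|f\|\le1$ satisfies
$$
\sum_j\frac{y_j^2}{w_j}\le1,\qquad\sum_j|y_j|\le1. \tag{3}
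$$
Write $Z(y)=\sum_l\sigma_lv_l(y)$. Below, $\eta$ ranges over $\{1,\frac12,\frac14,\dots\}$. For any nonincreasing $\varphi\ge0$ we have $\eta\varphi(\eta)\le2\int_{\eta/2}^\eta\varphi$, so that
$$
\sum_\eta\eta\,\varphi(\eta)\le2\int_0^\infty\varphi(u)\,du. \tag{4}
$$

**Rounding.** For $z\in\mathbb Z^m$, let $\bar z$ be obtained by moving each odd coordinate one unit towards zero. Define
$$
\operatorname{pen}_\eta(z)=\sum_{j:\,z_j\ne0}\Big(\frac{\eta}{w_j}+2\log|z_j|\Big),\qquad
U_\eta=\sup_{z\in\mathbb Z^m}\Big\{\frac{\|Z(\eta z)-Z(\eta\bar z)\|}{\eta}-\operatorname{pen}_\eta(z)\Big\}.
$$
Taking $z=0$ shows that $U_\eta\ge0$.

Given $y$ satisfying (3), let $z(\eta)\in\mathbb Z^m$ be $y/\eta$ with each coordinate rounded towards zero. Then $\overline{z(1)}=0$, and $\eta\,\overline{z(\eta)}=2\eta\,z(2\eta)$ for $\eta<1$. Moreover $\eta z(\eta)\to y$ as $\eta\to0$. Since $Z$ is continuous and $Z(0)=0$, telescoping gives
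$$
\|Z(y)\|\le\sum_\eta\eta\,U_\eta+\sum_\eta\eta\operatorname{pen}_\eta(z(\eta)). \tag{5}
$$

**Bounding the first sum.** This sum does not depend on $y$. Bound the supremum in $e^{U_\eta}$ by a sum over $z$, and apply (2) with $u_l=(v_l(\eta z)-v_l(\eta\bar z))/\eta$. As $\|z-\bar z\|^2$ is at most the number of nonzero coordinates of $z$, the result factorizes:
$$
\mathbb Ee^{U_\eta}\le2\sum_{z\in\mathbb Z^m}e^{\|z-\bar z\|^2/2-\operatorname{pen}_\eta(z)}
\le2\prod_j\Big(1+2\sqrt e\;e^{-\eta/w_j}\sum_{q\ge1}\frac1{q^2}\Big).
$$
Since $\sqrt e\,\pi^2/3<6$, Jensen's inequality yields $\mathbb EU_\eta\le\log2+6\sum_je^{-\eta/w_j}$. By (4),
$$
\mathbb E\sum_\eta\eta\,U_\eta\le2\log2+12\sum_jw_j\le14 .
$$

**Bounding the second sum.** We have $|z_j(\eta)|\le|y_j|/\eta$, and $z_j(\eta)\neq0$ only if $\eta\le|y_j|$. Coordinate $j$ therefore contributes at most $\varphi_j(\eta)$ to $\operatorname{pen}_\eta(z(\eta))$, where
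$$
\varphi_j(u)=\frac{|y_j|}{w_j}+2\log\frac{|y_j|}{u}\quad\text{for }0<u\le|y_j|,\qquad\varphi_j(u)=0\quad\text{for }u>|y_j|.
$$
By (4) and (3),
$$
\sum_\eta\eta\operatorname{pen}_\eta(z(\eta))\le2\sum_j\Big(\frac{y_j^2}{w_j}+2|y_j|\Big)\le6 .
$$

Taking the supremum over $y$ in (5), and then the expectation, gives the bound $14+6=20$. ∎

### A.2 Proof of Theorem 4

#### A.2.1 Standard Tools

We use the following three results.

* *Bounded differences* (McDiarmid, 1989). If a function $\Delta$ of $n$ independent variables changes by at most $b/n$ when one of them is modified, then $\Delta\le\mathbb E\Delta+b\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

* *Symmetrization* (Mohri et al., 2012, proof of Theorem 3.1). For a uniformly bounded class of real functions $\ell$, and for either sign,
$$
\mathbb E\sup_\ell\pm\Big(\mathbb E\ell(X)-\frac1n\sum_i\ell(x_i)\Big)\le2\,\mathbb E\sup_\ell\frac1n\sum_i\sigma_i\ell(x_i).
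$$

* *Vector contraction* (Maurer, 2016, Theorem 3). Let $B\subset\mathbb R^d$ be bounded, $V\subset B^n$ nonempty, and $\ell_1,\dots,\ell_n:B\to\mathbb R$ be $\Lambda$-Lipschitz. Then
$$
\mathbb E\sup_{u\in V}\sum_i\sigma_i\ell_i(u_i)\le\sqrt2\,\Lambda\,\mathbb E\sup_{u\in V}\sum_{i,k}\sigma_{ik}u_{ik}.
$$

Let $\Delta=\sup(\epsilon-\hat\epsilon_n)+\sup(\hat\epsilon_n-\epsilon)$, both suprema being over $\mathcal H_{s,t}$. As $\hat h_n$ minimizes $\hat\epsilon_n$, we have $\epsilon(\hat h_n)-\epsilon^*\le\Delta$. The loss takes values in $[0,4M^2]$, so modifying one observation changes $\Delta$ by at most $8M^2/n$. The first two tools give, with probability at least $1-\delta$,
$$
\epsilon(\hat h_n)-\epsilon^*\le4\,\mathbb E\widehat{\mathscr R}_n+8M^2\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{6}
$$

#### A.2.2 Splitting the Rademacher Average

Fix the sample and an orthonormal basis $(e_k)$ of $\mathcal X_0$. Define $T:\mathcal H_1\to(\mathbb R^p)^n$ by $Tf=(f(x_1),\dots,f(x_n))$. By (1) and Assumption 2,
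$$
\|T\|_{HS}^2=\sum_i\operatorname{Tr}\mathcal K_1(x_i,x_i)\le nKp. \tag{7}
$$

Let $K_y:\mathcal X_0\to\mathcal H_2$ be the operators associated with $\mathcal K_2$ in (1), and put $\Psi(y)=K_y-K_0$. Then
$$
\|(\Psi(y)-\Psi(y'))e_k\|^2=\big\langle e_k,\big(\mathcal K_2(y,y)-2\mathcal K_2(y,y')+\mathcal K_2(y',y')\big)e_k\big\rangle .
$$
Summing over $k$ and using Assumption 3, we get
$$
\|\Psi(y)-\Psi(y')\|_{HS}\le L\|y-y'\|,\qquad\Psi(0)=0. \tag{8}
$$

For a pair $(f,g)$ as in the definition of $\mathcal H_{s,t}$, set
$$
c=g(0),\qquad r_i=g(f(x_i))-c=\Psi(f(x_i))^*g .
$$
Then $\|c\|\le M$, $\|r_i\|\le2M$, and
$$
\|x_i-g(f(x_i))\|^2=\big(\|c\|^2-2\langle x_i,c\rangle\big)+2\langle c,r_i\rangle+\|x_i-r_i\|^2 .
$$
Hence $n\widehat{\mathscr R}_n\le R_1+R_2+R_3$, where $R_1,R_2,R_3$ are obtained by applying $\mathbb E_\sigma\sup_{f,g}\sum_i\sigma_i(\cdot)$ to the three terms.

**Bounding $R_1$.** By the Cauchy–Schwarz inequality,
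$$
R_1\le M^2\,\mathbb E\Big|\sum_i\sigma_i\Big|+2M\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|\le3M^2\sqrt n .
$$

**Bounding $R_2$.** We have
$$
\sum_i\sigma_i\langle c,r_i\rangle=\Big\langle\sum_i\sigma_i\Psi(f(x_i))c,\ g\Big\rangle\le Mt\,\Big\|\sum_i\sigma_i\Psi(f(x_i))\Big\|_{HS}.
$$
By (8), Lemma 5 applies to the maps $v_i(y_1,\dots,y_n)=\Psi(y_i)$, with values in the Hilbert space of Hilbert–Schmidt operators. With (7), this gives
$$
R_2\le40\,LMst\sqrt{nKp}.
$$

**Bounding $R_3$.** Let $R_3^{(d)}$ be defined as $R_3$, with each $r_i$ replaced by its projection onto the span of $e_1,\dots,e_d$. The map $u\mapsto\|x_i-u\|^2$ is $6M$-Lipschitz on the ball of radius $2M$, and $\langle r_i,e_k\rangle=\langle g,\Psi(f(x_i))e_k\rangle$. Vector contraction thus yields
$$
R_3^{(d)}\le6\sqrt2\,Mt\ \mathbb E\sup_{\|f\|\le s}\Big\|\sum_{i\le n,\,k\le d}\sigma_{ik}\Psi(f(x_i))e_k\Big\|_{\mathcal H_2}.
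$$
By (8), Lemma 5 applies to the maps $v_{ik}(y_1,\dots,y_n)=\Psi(y_i)e_k$. Since $120\sqrt2<170$,
$$
R_3^{(d)}\le170\,LMst\sqrt{nKp}.
$$
If $\mathcal X_0$ is finite dimensional, take $d=\dim\mathcal X_0$. Otherwise let $d\to\infty$. The projections converge to $r_i$, and for each of the $2^n$ sign patterns a supremum of limits is at most the lower limit of the suprema. So $R_3\le\liminf_dR_3^{(d)}$, and $R_3$ obeys the same bound.

#### A.2.3 Final Argument

Adding the three estimates gives, almost surely,
$$
\widehat{\mathscr R}_n\le210\,LMst\sqrt{\frac{Kp}n}+\frac{3M^2}{\sqrt n}.
$$
By (6), with probability at least $1-\delta$,
$$
\epsilon(\hat h_n)-\epsilon^*\le840\,LMst\sqrt{\frac{Kp}n}+\frac{M^2}{\sqrt{2n}}\Big(12\sqrt2+8\sqrt{\log(1/\delta)}\Big).
$$
By the Cauchy–Schwarz inequality, the last parenthesis is at most $\sqrt{288+64}\,\sqrt{1+\log(1/\delta)}\le19\sqrt{\log(e/\delta)}$. ∎
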